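# When Can the Worst-class Error Be Bounded? A Characterization for Every Hypothesis Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many examples each class needs if the error rate of every class must stay below a given level. Dimensions designed for the average error can miss the answer by a factor of nearly $K$, the number of classes. We characterize the answer for every hypothesis set and all class sizes, balanced or not, up to an arbitrarily small slack in the error levels and, at fixed slack, logarithmic factors in the sample size. The only obstacle to learning is that the best *training* worst-class error may fall below the *Bayes* worst-class error. The largest such gap is the minimax excess worst-class error. A boosting algorithm attains it, even when uniform convergence fails and every empirical risk minimizer fails too. The main tool is a Sauer–Shelah-type lemma whose coordinates are whole classes. As applications, we show that linear classifiers with $p$ features need $\tilde\Theta(pK)$ examples in each class, and that reducing the excess error by a constant factor can raise the requirement from $\mathrm{polylog}\,K$ to $\Omega(K)$.

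## I. Introduction

Consider a diagnosis task with one healthy class and 999 diseases, each of which can be confused only with the healthy class. With 100 examples per class, the learner has 100,000 examples, yet most of the 999 boundaries have no healthy example near them. The average error hardly notices this, because the healthy class has weight $1/1000$. The worst-class error can be ruined by it. Whether a good learner can avoid the damage depends on the hypothesis set.

Saito, Matsuo, Uchida and Suehiro [1] posed the problem of keeping every class-wise error below a prescribed level. They observed that a rich hypothesis set $H$ can drive the training worst-class error
$$\hat U_S(h)=\max_{k\in[K]}\hat R_{S_k}(h)$$
to zero on overlapping classes, and they treated this overfitting as the central difficulty. They also argued that the difficulty is determined by individual class sizes. Their generalization bound uses a class-wise Rademacher complexity, so it gives only a sufficient condition.

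This paper gives a necessary and sufficient condition. Let $U_D^*$ be the smallest worst-class error of any randomized classifier under a distribution $D$. For a sample $S$ with class sizes $\mathbf d=(d_1,\dots,d_K)$, define the *overfitting gap*
$$g_H(\mathbf d)=\sup_D\Big(U^*_D-\operatorname{median}\ \min_{h\in H}\hat U_S(h)\Big).\tag{1}$$
Fix a small $\eta>0$ and suppose that every $d_k$ is at least $8\eta^{-3}\ln(2K)$. We prove two matching statements.

- With class sizes $\eta\mathbf d$, no learner can guarantee excess worst-class error $g_H(\mathbf d)-3\eta$.
- With class sizes $\tilde O(\eta^{-5})\,\mathbf d$, a boosting algorithm guarantees excess worst-class error $g_H(\mathbf d)+15\eta$.

The second statement is the substantial one. A small gap says only that when $H$ fits the sample, *some* good classifier exists. That classifier may lie outside $H$ and depend on $D$ in any way. We show that a nearly as good classifier can then be learned.

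Our contributions are the following.

- We characterize the class sizes needed to bound the worst-class error, for every $H$ (Theorem 1 and Corollary 2).
- We prove a selection lemma that turns a weighted average of information bounds into a guarantee holding simultaneously on a fixed set of classes (Lemma 1). This is what avoids a polynomial loss in $K$.
- We determine the per-class sample complexity of linear classifiers up to a logarithm (Theorem 3).
- We show that the dependence on $K$ can jump as the accuracy changes (Theorem 4). Hence the characterization has to depend on the error levels.

## II. Related work

### A. Class-wise error and sample size

Finite-sample guarantees for class-wise errors have been obtained for worst-class boosting [1], class-weighted and imbalanced classification [2], [3], post-hoc adjustment [4], and multi-class Neyman–Pearson classification [5]. They are upper bounds, typically in terms of a uniform-convergence complexity of the model. To our knowledge, no earlier condition is both necessary and sufficient for every $H$ up to factors polylogarithmic in $K$.

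The average error is governed by the Natarajan and DS dimensions [6], [7]. Multi-distribution learning minimizes the largest error over $K$ distributions. For binary hypothesis sets of VC dimension $v$, it takes $\tilde\Theta((v+K)/\varepsilon^2)$ examples in total when the learner decides where to sample [8], [9]. We study class sizes that are fixed in advance, and we seek the answer for each individual $H$.

### B. Boosting and refutation

Our outer loop runs Hedge [10] over classes, as in [1], with sampled losses as in [11]. Our weak learner solves a finite prediction game on the unlabeled sample, an idea from the one-inclusion algorithm [12].

Vadhan [13] and Kothari and Livni [14] showed that learning for the average error is equivalent to refuting random labels. Theorem 1 is an equivalence of this kind. Their reductions are computationally efficient but lose a polynomial in the total sample size. Here that would be a polynomial in $K$, which is the quantity we want to determine.

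The induction in Lemma 1 is modeled on Pajor's proof of the Sauer–Shelah lemma [15]. The entropy step in Lemma 2 is the pinning argument of Montanari [16] and Raghavendra and Tan [17].

## III. Preliminaries

Let $K\ge2$ and let $H$ be a nonempty set of maps $X\to[K]$. We take $X$ countable to avoid measurability questions; no bound depends on its size. A distribution is a tuple $D=(D_1,\dots,D_K)$ of class-conditional distributions on $X$, whose supports may overlap.

A *profile* is a vector $\mathbf d$ of class sizes, and $|\mathbf d|=\sum_kd_k$. We write $S\sim D^{\mathbf d}$ when $S_k$ consists of $d_k$ draws from $D_k$ and all draws are independent.

A randomized classifier $q$ outputs label $k$ at $x$ with probability $q(k|x)$. Put
$$R_{D_k}(q)=\mathbb E_{x\sim D_k}[1-q(k|x)],\qquad U_D(q)=\max_kR_{D_k}(q),\qquad U_D^*=\inf_qU_D(q).$$
The empirical versions are $\hat R_{S_k}$ and $\hat U_S$, and $\hat U_S(H)=\min_{h\in H}\hat U_S(h)$. The *excess error* of $q$ is $U_D(q)-\inf_{h\in H}U_D(h)$.

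Entropy $\mathrm{Ent}$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. We use three standard facts.

**Hoeffding's inequality [18].** An average of $u$ independent $[0,1]$-valued variables deviates from its mean by at least $\eta$ in a given direction with probability at most $e^{-2\eta^2u}$. The same holds for sampling without replacement. It also holds for an adapted sequence, compared with the average of its conditional means.

**Concentration in product spaces.** If $\mu$ is a product measure on $u$ coordinates and $\operatorname{dist}$ is Hamming distance, then every nonempty set $B$ satisfies
$$\mu(B)\cdot\mu\{y:\operatorname{dist}(y,B)\ge\eta u\}\le e^{-\eta^2u}.\tag{2}$$
This follows by applying both tails of McDiarmid's inequality [19] to $\operatorname{dist}(\cdot,B)$.

**Hedge [20, Theorem 2.2].** Start from uniform $\mathbf w_1$ and set $w_{t+1,k}\propto w_{t,k}\exp(\ell_{t,k}\sqrt{8\ln K/T})$, where $\ell_{t,k}\in[0,1]$. Then
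$$\max_k\sum_{t\le T}\ell_{t,k}\le\sum_{t\le T}\mathbf w_t\cdot\boldsymbol\ell_t+\sqrt{T\ln K/2}.$$

## IV. Formulations

**Definition 1 (learnability).** $H$ is *$(\alpha,\beta)$-learnable from $\mathbf n$ with confidence $1-\delta$* if some learner has the following property. Whenever $U_D(h)\le\alpha$ for some $h\in H$, its output $q$ on $S\sim D^{\mathbf n}$ satisfies $U_D(q)\le\beta$ with probability at least $1-\delta$.

The level $\alpha$ corresponds to $1-\theta$ in [1].

**Definition 2 (overfitting).** $H$ *$(\alpha,\beta)$-overfits at $\mathbf d$* if some $D$ satisfies
$$U_D^*\ge\beta\qquad\text{and}\qquad\Pr_{S\sim D^{\mathbf d}}\big[\hat U_S(H)\le\alpha\big]\ge\tfrac12 .$$

Thus the classes overlap so much that no classifier gets every error below $\beta$, yet $H$ fits every class of a typical sample to within $\alpha$. The gap in (1), taken with the lower median, is the supremum of $\beta-\alpha$ over such pairs.

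From now on, $\eta\in(0,1/2]$, $\delta\in(0,1/2]$, and $\mathbf d$ satisfies
$$d_k\ge d_0:=8\eta^{-3}\ln(2K)\quad\text{for all }k.\tag{3}$$
We put
$$\xi:=e^{-\eta^2d_0/2}=(2K)^{-4/\eta}\le\frac{\eta}{4K}.\tag{4}$$
A one-sided Hoeffding deviation of $\eta$ on at least $d_0/4$ examples has probability at most $\xi$.

## V. A boosting algorithm for the worst-class error

The algorithm takes $H,\alpha,\eta,\delta$ and $\mathbf d$ as inputs. It uses the parameters
$$L=\lceil16\eta^{-3}\ln|\mathbf d|\rceil,\qquad m_k=(L+1)d_k+1,\qquad T=\Big\lceil\frac{\ln((K+1)/\delta)}{2\eta^2}\Big\rceil .$$

### A. The weak learner

Fix class weights $\mathbf w$ in the probability simplex. A *pool* is a finite multiset $P$ of instances. A *split* of $P$ is a partition $Z=(Z_1,\dots,Z_K)$ of $P$ into multisets such that
$$|Z_k|\ge m_k\ \text{ for all }k\qquad\text{and}\qquad\hat U_Z(H)\le\alpha+\eta .$$
The *pool game* on $P$ is played as follows.

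1. The adversary chooses a split $Z$.
2. Each $Z_k$ is put in an independent, uniformly random order. Its last element is called $x_k^*$.
3. The predictor knows $P$ and sees the list $V$ of the first $m_k-1$ elements of every class. It chooses a randomized classifier $q$ on $P$.
4. The predictor's loss is $\sum_kw_k(1-q(k|x_k^*))$.

This is a finite zero-sum game. Fix a minimax strategy $\rho_P:V\mapsto q$, chosen arbitrarily if $P$ has no split.

The weak learner draws independent sizes $s_k$, uniform on $\{m_k,\dots,2m_k-1\}$, and takes $s_k$ fresh examples of class $k$. Let $V$ list the first $m_k-1$ of them in each class. Let $P_0$ be the multiset of all these examples with their labels removed. The weak learner returns
$$q(\cdot\,|x)=\rho_{P_0+\{x\}}(V)(\cdot\,|x).\tag{5}$$
The sizes are random so that adding the query point to its class barely changes the law of the pool.

### B. The boosting loop

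**Algorithm 1.** Start with uniform weights $\mathbf w_1$. For $t=1,\dots,T$:

1. Run the weak learner with weights $\mathbf w_t$ to obtain $q_t$.
2. Take one fresh example $x_{t,k}$ of each class and set $\ell_{t,k}=1-q_t(k|x_{t,k})$.
3. Update the weights by Hedge.

Return $\bar q=\frac1T\sum_tq_t$.

Each round uses at most $2m_k\le2(L+2)d_k$ examples of class $k$. The algorithm therefore needs the profile $\Lambda\mathbf d$, where
$$\Lambda=2(L+2)T=O\big(\eta^{-5}\ln|\mathbf d|\,\ln(K/\delta)\big).$$
By (3), $|\mathbf d|\ge16\eta^{-3}$, so $L\le|\mathbf d|\ln|\mathbf d|+1$. Hence every pool that occurs has size at most $2(L+2)|\mathbf d|\le|\mathbf d|^4$.

## VI. Theoretical analysis

### A. The characterization

**Theorem 1.** *Let $H$ be any hypothesis set and let $\mathbf d$ satisfy (3).*

*(a) If $H$ $(\alpha,\beta)$-overfits at $\mathbf d$, then $H$ is not $(\alpha,\beta-2\eta)$-learnable with confidence $1/2$ from any $\mathbf n\le\eta\mathbf d$.*

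*(b) If $H$ does not $(\alpha+3\eta,\beta)$-overfit at $\mathbf d$, then Algorithm 1 $(\alpha,\beta+8\eta)$-learns $H$ from $\Lambda\mathbf d$ with confidence $1-\delta$.*

For balanced data the theorem can be stated with a dimension. Let $\dim_H(\alpha,\beta)$ be the supremum of all $d$ such that $H$ $(\alpha,\beta)$-overfits at $(d,\dots,d)$, or $0$ if there is no such $d$. Let $n_H(\alpha,\beta)$ be the optimal number of examples per class. Then
$$\eta\big(\dim_H(\alpha,\beta+2\eta)-d_0\big)\le n_H(\alpha,\beta)\le\tilde O(\eta^{-5})\big(\dim_H(\alpha+3\eta,\beta-8\eta)+d_0\big).$$
Both sides are linear in the dimension. The next corollary removes the need to know $\alpha$.

**Corollary 2.** *Let $\mathbf d$ satisfy (3). Every learner using a profile $\mathbf n\le\eta\mathbf d$ has, for some $D$, excess error greater than $g_H(\mathbf d)-3\eta$ with probability greater than $1/2$. Some learner using the profile $O(\Lambda)\mathbf d$ has, for every $D$, excess error at most $g_H(\mathbf d)+15\eta$ with probability at least $1-\delta$.*

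### B. Overfitting prevents learning

*Proof of Theorem 1(a).* Let $D$ witness the overfitting. Draw $S\sim D^{\mathbf d}$ and let $D^S$ be the tuple of its empirical distributions. Run a learner on $D^S$ by drawing $n_k$ uniform indices into each $S_k$, and call its output $q$.

With probability at least $1/2$, some $h\in H$ has $U_{D^S}(h)\le\alpha$. A successful learner would therefore achieve $U_{D^S}(q)\le\beta-2\eta$ with overall probability at least $1/4$.

Now condition on the indices, the examples seen and the learner's coins. This fixes $q$, and some class $k$ has $R_{D_k}(q)\ge\beta$. At least $(1-\eta)d_k$ entries of $S_k$ were not seen, and they are still independent draws from $D_k$. With probability at least $1-\xi>3/4$, the average error of $q$ on them exceeds $\beta-\eta$. In that case
$$U_{D^S}(q)>(1-\eta)(\beta-\eta)\ge\beta-2\eta,$$
which is a contradiction. ∎

### C. A selection lemma

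For part (b), we must turn dependent data that $H$ fits into independent data that $H$ fits. A coupling argument would succeed on most classes, but the exceptional classes would vary with the sample. One exceptional class is enough to spoil the worst-class error. The following lemma chooses the exceptions before the sample is drawn.

Let $\nu_1,\dots,\nu_K$ be distributions on a finite set $X_0$. Put $\Omega_k=X_0^{d_k}$ and $\mu_k=\nu_k^{d_k}$. Two elements of $\Omega_k$ are *close* if they differ in at most $\eta d_k$ places.

A set $A\subseteq\prod_k\Omega_k$ *covers* $J\subseteq[K]$ if, for independent $y_k\sim\mu_k$,
$$\Pr\big[\text{some }b\in A\text{ has }b_k\text{ close to }y_k\text{ for all }k\in J\big]\ge(1-\xi)^{|J|}.$$
We use the same definition for subsets of $\Omega_k\times\dots\times\Omega_K$ and $J\subseteq\{k,\dots,K\}$.

**Lemma 1.** *Suppose $0\le w_1/d_1\le\dots\le w_K/d_K$. Let $a=(a_1,\dots,a_K)$ be a random element of $\prod_k\Omega_k$ with $\Pr[a\in A]\ge1/2$, and put*
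$$\kappa_k=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_k\mid a_{<k})\,\big\|\,\mu_k\big).$$
*Then $A$ covers a set $J$ with*
$$\sum_{k\notin J}w_k\le\frac4{\eta^2}\sum_k\frac{w_k}{d_k}(\kappa_k+1).$$

*Proof.* Let $c_k=\eta^2d_k/2$ and let $F$ be the indicator of $a\in A$. We consider only outcomes of positive probability.

*Construction.* We define random sets $J_k\subseteq\{k,\dots,K\}$ backwards, each a function of $a$. Start with $J_{K+1}=\emptyset$. Let $B_k$ be the support of the conditional law of $a_k$ given $(a_{<k},F,J_{k+1})$, and set
$$J_k=\begin{cases}J_{k+1}\cup\{k\}&\text{if }\mu_k(B_k)\ge e^{-c_k},\\ J_{k+1}&\text{otherwise.}\end{cases}$$

*Covering.* We claim that when $F=1$, the section
$$A(a_{<k})=\{b_{\ge k}:(a_{<k},b_{\ge k})\in A\}$$
covers $J_k$. For $k=K+1$ this says only that $a\in A$.

Assume the claim for $k+1$ and fix an outcome with $F=1$. For each $\omega\in B_k$, there is an outcome with the same $(a_{<k},F,J_{k+1})$ and with $a_k=\omega$. So $A(a_{<k},\omega)$ covers the same set $J_{k+1}$ for every $\omega\in B_k$.

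If $k\notin J_k$, any one such $\omega$ proves the claim. If $k\in J_k$, then (2) shows that $y_k$ is close to some $\omega\in B_k$ with probability at least $1-e^{-c_k}\ge1-\xi$. Choose $\omega$ as a function of $y_k$. The remaining $y_j$ are independent of $\omega$, so they are matched on $J_{k+1}$ by an element of $A(a_{<k},\omega)$ with probability at least $(1-\xi)^{|J_{k+1}|}$. This proves the claim. In particular, $A$ covers $J_1$ whenever $F=1$.

*Weight of the omitted classes.* A distribution supported on $B_k$ has relative entropy at least $\ln(1/\mu_k(B_k))$ with respect to $\mu_k$. Therefore
$$c_k\Pr[k\notin J_1]\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_k\mid a_{<k},F,J_{k+1})\,\big\|\,\mu_k\big)=\kappa_k+I_k,\tag{6}$$
where $I_k=I(a_k;F,J_{k+1}\mid a_{<k})$.

For $k\ge j$, the set $J_{k+1}$ is determined by $J_{j+1}$. The pair $(F,J_{j+1})$ takes at most $2^{K-j+1}$ values. The chain rule gives
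$$\sum_{k\ge j}I_k\le\sum_{k\ge j}I(a_k;F,J_{j+1}\mid a_{<k})=I(a_{\ge j};F,J_{j+1}\mid a_{<j})\le K-j+1 .$$
Put $u_k=w_k/c_k$ and $u_0=0$. This sequence is nondecreasing, so
$$\sum_ku_kI_k=\sum_j(u_j-u_{j-1})\sum_{k\ge j}I_k\le\sum_j(u_j-u_{j-1})(K-j+1)=\sum_ku_k .$$
Together with (6), this gives $\mathbb E\sum_{k\notin J_1}w_k\le\sum_ku_k(\kappa_k+1)$. Since $\Pr[F=1]\ge1/2$, some outcome with $F=1$ has omitted weight at most twice this bound. Take $J=J_1$ at that outcome. ∎

The order of the classes is what makes the weighted bound work. Each decision reveals one bit, and that bit is charged only to classes whose weight per example is no larger.

### D. Guarantee of the weak learner

**Lemma 2.** *Suppose that $H$ does not $(\alpha+3\eta,\beta)$-overfit at $\mathbf d$. Let $P$ be a pool that has a split and satisfies $|P|\le|\mathbf d|^4$. Then, for every $\mathbf w$, the value of the pool game is at most $\beta+3\eta$.*

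*Proof.* By the minimax theorem, it suffices to fix a distribution over splits and find a predictor with expected loss at most $\beta+3\eta$. Number the classes so that $w_k/d_k$ is nondecreasing. Let $X_0$ be the set of instances in $P$.

*Step 1: find a block that reveals little.* Divide the visible part of class $k$ into blocks $0,\dots,L$, each of length $d_k$. Let $V_l$ consist of blocks $0,\dots,l-1$ of all classes, and put
$$e_k(l)=\mathrm{Ent}(x_k^*\mid V_l)\in[0,4\ln|\mathbf d|].$$
By telescoping, some $l\in\{1,\dots,L\}$ satisfies
$$\sum_kw_k\big(e_k(l)-e_k(l+1)\big)\le\frac{4\ln|\mathbf d|}{L}\le\frac{\eta^3}{4}.\tag{7}$$
Fix this $l$. Let $a_k$ be block $l$ of class $k$, and let $\nu_k=\mathrm{Law}(x_k^*\mid V_l)$. Define $\kappa_k$ as in Lemma 1, under the conditional law given $V_l$.

Swapping $x_k^*$ with an entry $a_{k,i}$ does not change the joint law. So each $a_{k,i}$ has law $\nu_k$ given $V_l$, and
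$$\mathrm{Ent}(a_{k,i}\mid a_{k,<i},a_{<k},V_l)=\mathrm{Ent}(x_k^*\mid a_{k,<i},a_{<k},V_l)\ge e_k(l+1).$$
Summing over $i$, we obtain
$$\mathbb E\kappa_k=d_ke_k(l)-\mathrm{Ent}(a_k\mid a_{<k},V_l)\le d_k\big(e_k(l)-e_k(l+1)\big).\tag{8}$$

*Step 2: select the classes.* Let $A$ be the set of $b\in\prod_k\Omega_k$ for which a single $h\in H$ has, in every class $k$, error at most $\alpha+2\eta$ both on $b_k$ and on block $0$. The set $A$ is determined by $V_l$.

Every split is fitted to within $\alpha+\eta$ by some hypothesis. Hoeffding's inequality without replacement therefore gives $\Pr[a\notin A]\le2K\xi\le\eta/2$. Call $V_l$ *good* if $\Pr[a\in A\mid V_l]\ge1/2$. By Markov's inequality, $V_l$ is good with probability at least $1-\eta$.

For each good $V_l$, Lemma 1 gives a set $J$ covered by $A$. By (7), (8) and (3),
$$\mathbb E\Big[\mathbf 1_{\text{good}}\sum_{k\notin J}w_k\Big]\le\frac4{\eta^2}\Big(\frac{\eta^3}4+\frac1{d_0}\Big)\le2\eta.\tag{9}$$

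*Step 3: build a distribution whose samples $H$ fits.* Fix a good $V_l$. For $k\in J$, put $D'_k=\nu_k$. For $k\notin J$, let $D'_k$ be the empirical distribution of block $0$ of class $k$. Draw $S\sim(D')^{\mathbf d}$.

Since $A$ covers $J$, with probability at least $1-K\xi$ some $b\in A$ has $b_k$ close to $S_k$ for all $k\in J$. Choose such a $b$, and a hypothesis $h$ witnessing $b\in A$, using only $(S_k)_{k\in J}$.

For $k\in J$, closeness gives $\hat R_{S_k}(h)\le\alpha+3\eta$. For $k\notin J$, we have $R_{D'_k}(h)\le\alpha+2\eta$, and $S_k$ is independent of $h$. So $\hat R_{S_k}(h)\le\alpha+3\eta$ for all these classes too, except with probability at most $K\xi$. Hence
$$\Pr\big[\hat U_S(H)\le\alpha+3\eta\big]\ge1-2K\xi\ge\tfrac12 .$$

*Step 4: predict.* Because $H$ does not overfit, $U^*_{D'}<\beta$. So some $q$ satisfies $R_{\nu_k}(q)<\beta$ for all $k\in J$. This $q$ depends only on $V_l$ and on the fixed distribution over splits, so the predictor can use it. Its conditional expected loss is
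$$\sum_kw_kR_{\nu_k}(q)\le\beta+\sum_{k\notin J}w_k .$$
If $V_l$ is not good, the loss is at most $1$. With (9), the expected loss is at most $\beta+3\eta$. ∎

**Lemma 3.** *Suppose that $H$ does not $(\alpha+3\eta,\beta)$-overfit at $\mathbf d$, and that $U_D(h)\le\alpha$ for some $h\in H$. For every $\mathbf w$, the classifier (5) satisfies*
$$\mathbb E\sum_kw_kR_{D_k}(q)\le\beta+5\eta.$$

*Proof.* Consider an ideal experiment in which the examples are drawn as in the weak learner, the pool is $P_0$, and $x_k^*$ is the last example of class $k$. Put
$$r_k=\mathbb E\big[1-\rho_{P_0}(V)(k|x_k^*)\big].$$
With probability at least $1-K\xi\ge1-\eta$, the hypothesis $h$ has error at most $\alpha+\eta$ in each class, and the class multisets then form a split of $P_0$. Given these multisets, their orders are uniform and independent. Lemma 2 therefore gives $\sum_kw_kr_k\le\beta+4\eta$.

Now fix $k$ and append a test point $x\sim D_k$ to the examples of class $k$. By (5), $\mathbb ER_{D_k}(q)$ is exactly $r_k$ computed with $s_k+1$ in place of $s_k$. The laws of $s_k$ and $s_k+1$ are at total variation distance $1/m_k\le\eta$. So $\mathbb ER_{D_k}(q)\le r_k+\eta$. ∎

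### E. Generalization bound

*Proof of Theorem 1(b).* Given the earlier rounds and $q_t$, the loss $\ell_{t,k}$ has mean $R_{D_k}(q_t)$. Given only the earlier rounds, $\mathbf w_t\cdot\boldsymbol\ell_t$ has mean at most $\beta+5\eta$, by Lemma 3. Apply Hoeffding's inequality to these $K+1$ adapted sequences. With probability at least $1-(K+1)e^{-2\eta^2T}\ge1-\delta$, every class $k$ satisfies
$$R_{D_k}(\bar q)\le\frac1T\sum_t\ell_{t,k}+\eta\le\frac1T\sum_t\mathbf w_t\cdot\boldsymbol\ell_t+2\eta\le\beta+8\eta .$$
The middle inequality is the Hedge bound. ∎

*Proof of Corollary 2.* Write $g=g_H(\mathbf d)$. For the lower bound, apply Theorem 1(a) to an overfitting pair with $\beta-\alpha>g-\eta$.

For the upper bound, run Algorithm 1 on the same data for every positive multiple $\alpha$ of $\eta$ up to $1+\eta$, with $\delta/2$ in place of $\delta$. Let $u=\inf_{h\in H}U_D(h)$. One of these levels lies in $(u,u+\eta]$. For that level, $H$ does not $(\alpha+3\eta,\alpha+g+4\eta)$-overfit at $\mathbf d$. So with probability at least $1-\delta/2$, that run has worst-class error at most $u+g+13\eta$.

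A further $O(\eta^{-2}\ln(K/(\eta\delta)))$ examples per class estimate all class-wise errors of all runs to within $\eta$, with probability at least $1-\delta/2$. Choosing the run with the best estimate adds at most $2\eta$. ∎

## VII. Applications

### A. Checking the criterion

To bound the gap, one only has to show that every hypothesis fails on *some* class. We illustrate this on models with one parameter per class.

Let $H=\{h_b:b\in[Q]^K\}$. Suppose that a prediction $h_b(x)=k$ is preserved when $b_k$ is raised or other coordinates are lowered. Class weights applied to fixed nonnegative scores, as in [4], have this property. The decision regions of a single class can have VC dimension $K-1$.

Suppose $U_D^*\ge\beta$. Start from $b=(1,\dots,1)$. Repeatedly find a class $k$ with $R_{D_k}(h_b)\ge\beta$, record $(b,k)$, and increase $b_k$ by one, until $b$ leaves $[Q]^K$. This produces at most $KQ$ records, which depend only on $D$.

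For any $b'\in[Q]^K$, the last record with $b\le b'$ has $b_k=b'_k$. So $\hat R_{S_k}(h_{b'})\ge\hat R_{S_k}(h_b)$. A union bound over the records now gives
$$g_H(\mathbf d)\le\sqrt{\frac{\ln(4KQ)}{2\min_kd_k}} .$$

For lower bounds we use the following observation.

**Lemma 4.** *Let $D_1$ be uniform on $N$ disjoint pairs of instances. Suppose that for each choice of one point per pair, some $h\in H$ labels the chosen points $1$ and has $R_{D_k}(h)\le1/4$ for all $k\ge2$. If (3) holds and $d_1\le N/8$, then $H$ $(1/4+\eta,U_D^*)$-overfits at $\mathbf d$.*

*Proof.* In each pair that $S_1$ hits, choose the point that appears first. In the other pairs choose arbitrarily. The $i$th example of $S_1$ can be misclassified only if its pair was hit earlier, which has probability at most $(i-1)/N$. So the training error of class $1$ has mean at most $1/16$, and it is at most $1/4$ with probability at least $3/4$.

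The hypothesis depends only on $S_1$. All other training errors are therefore at most $1/4+\eta$, except with probability at most $K\xi\le1/8$. ∎

### B. Linear classifiers

**Theorem 3.** *Let $H$ be the set of affine classifiers $x\mapsto\arg\max_k(\langle v_k,x\rangle+b_k)$ on $\mathbb Q^p$, where $p\ge4$ and $pK$ exceeds an absolute constant. Excess worst-class error $0.05$ with confidence $1/2$ requires $\Omega(pK)$ examples in each class, however large the other classes are. Conversely, $O(pK\log K)$ examples per class suffice.*

For the class-averaged error, the usual growth-function bound shows that $\tilde O(p)$ examples per class suffice. Protecting every class thus costs a factor of $K$, up to logarithms.

*Proof.* Each decision region is an intersection of $K-1$ halfspaces. These regions have VC dimension $O(pK\log K)$ [21], and uniform convergence in each class gives the upper bound.

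For the lower bound we treat class $1$; the other classes are symmetric. Write $x=(u,u',z,s)$ with $z\in\mathbb Q^{p-3}$. Give class $1$ the score $0$, and give class $j\ge2$ the score
$$-4(u'-2ju+j^2)+\langle\sigma_j,z\rangle+s,\qquad\sigma_j\in\{\pm1\}^{p-3}.$$
The point $(j,j^2,0,1)$ always receives label $j$. Of the pair $(j,j^2,\pm e_i,0)$, one point receives label $j$ and the other label $1$, as decided by $\sigma_{j,i}$.

Let $D_1$ be uniform on all $N=(p-3)(K-1)$ pairs. Let $D_j$ put mass $1/2$ on $(j,j^2,0,1)$ and spread the rest uniformly over its own pairs. Each of the hypotheses above has error $1/4$ on every class $j\ge2$.

If a classifier has accuracy $r$ on class $1$, its errors on the other classes average at least $r/2$. So $U_D^*\ge\min_r\max(1-r,r/2)=1/3$.

Take $\eta=0.01$ and $d_1=\lfloor N/8\rfloor$, and let the other $d_k$ be arbitrarily large. Condition (3) holds for large $pK$. By Lemma 4 and Theorem 1(a), $H$ is not $(0.26,0.31)$-learnable when $n_1\le d_1/100$. ∎

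### C. The dependence on $K$ can jump

For the average error, halving the excess multiplies the sample complexity by a constant, up to logarithms [7]. The worst-class error behaves differently.

**Theorem 4.** *Fix $m\ge2$. For arbitrarily large $K$, there is a hypothesis set with the following properties.*

*(i) Excess error $3/m$ is attainable with confidence $0.99$ from $O_m(\log^3K)$ examples per class.*

*(ii) Excess error $1/(16m)$ with confidence $1/2$ requires $\Omega(K/m^2)$ examples of class $1$.*

*(iii) A learner that outputs members of $H$, or mixtures of them, needs $\Omega(K/m)$ examples of class $1$ even for expected excess error $1/4$.*

By (i) and (ii), no dimension that ignores the error levels can characterize the sample complexity up to polylogarithmic factors. By (i) and (iii), the learner in Theorem 1 must in general go beyond mixtures of $H$.

*Proof.* The classes are class $1$ and the pairs $(i,j)\in[N]\times[m-1]$, so $K=1+N(m-1)$. Let both $(i,0)$ and $(i,m)$ denote class $1$. This arranges the classes in $N$ cycles through class $1$.

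The instances are anchors $z_{i,j}$ for $j\in[m-1]$ and edges $e_{i,j}$ for $j\in[m]$. For $\sigma\in\{\pm\}^N$, the hypothesis $h_\sigma$ labels $z_{i,j}$ as $(i,j)$. It labels $e_{i,j}$ as $(i,j)$ if $\sigma_i=+$, and as $(i,j-1)$ otherwise.

(i) Let $D$ witness $(\alpha,\beta)$-overfitting at $\mathbf d$. Call a sign *admissible* for cycle $i$ if it gives error at most $\alpha+\eta$ to all classes $(i,1),\dots,(i,m-1)$. Let $W$ be the set of edges that some admissible sign gives to class $1$. This set does not depend on the sample.

Apply Hoeffding's inequality to $W$ and to the two possible regions of every other class. Since $2K\xi<1/2$, there is a sample with $\hat U_S(H)\le\alpha$ on which no such set has its mass overestimated by $\eta$. The fitted hypothesis uses only admissible signs. So every cycle has an admissible sign, and $D_1(W)\ge1-\alpha-\eta$.

Define $q$ to label the anchors correctly. On a cycle with one admissible sign, $q$ follows that sign. On a cycle with two, it labels $e_{i,j}$ as $(i,j)$ with probability $p_j=(j-1)/(m-1)$, and as $(i,j-1)$ otherwise.

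Class $1$ then receives all of $W$. On a cycle with two admissible signs, class $(i,j)$ has accuracy at least
$$(p_j+1-p_{j+1})(1-\alpha-\eta)\ge1-\alpha-\eta-\frac1{m-1}.$$
Hence $\beta\le U_D(q)\le\alpha+\eta+2/m$, and so $g_H(\mathbf d)\le2/m+\eta$. Apply Corollary 2 with $\eta=1/(16m)$ and $d_k=\lceil d_0\rceil$.

(ii) Let $D_1$ be uniform on the pairs $\{e_{i,1},e_{i,m}\}$. Give class $(i,j)$ mass $1/2$ on $z_{i,j}$ and mass $1/4$ on each of $e_{i,j}$ and $e_{i,j+1}$. Every $h_\sigma$ has error $1/4$ on this class.

Suppose $U_D(q)\le1/4+\gamma$, and sum $q(k|e)$ over the edges $e$. The sum is at least $1-4\gamma$ for each class $(i,j)$ and at least $2N(3/4-\gamma)$ for class $1$. These sums total $Nm$, so
$$(m-1)(1-4\gamma)+\tfrac32-2\gamma\le m,$$
which gives $\gamma\ge1/(8m)$.

Take $\eta=1/(48m)$ and $d_1=\lfloor N/8\rfloor$, with $N$ large enough for (3) and the other $d_k$ arbitrarily large. By Lemma 4, $H$ $(1/4+\eta,1/4+6\eta)$-overfits. Theorem 1(a) rules out excess error $3\eta$ when $n_1\le\eta d_1$.

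(iii) Draw $\sigma$ uniformly. Let $D_1$ be uniform on the $N$ edges that $h_\sigma$ labels $1$, and put every other class on its anchor. Then $U_D(h_\sigma)=0$.

Every mixture of $H$ satisfies $q(1|e_{i,1})+q(1|e_{i,m})=1$. On a cycle that $S_1$ misses, $\sigma_i$ is independent of the output. So the expected error on class $1$ is at least $(1-n_1/N)/2$. ∎

## VIII. Conclusion

Saito et al. identified overfitting of the training worst-class error as the difficulty in bounding every class-wise error. We showed that, when overfitting is measured against the Bayes worst-class error, it is the only statistical difficulty. This holds for every hypothesis set and every profile satisfying (3), up to slack $O(\eta)$ in the errors and a factor $\tilde O(\eta^{-6})$ in the class sizes.

Several questions remain open. We do not know the optimal power of $1/\eta$. Because of the slack in $\alpha$, the exactly realizable case is not characterized. The pool game has exponential size, so we make no claim of computational efficiency. Finally, the output is randomized; predicting its most probable label gives a deterministic classifier with at most twice the error in each class.
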